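# Equivariant Denoisers Copy Graphs One Edge at a Time: Step Counts for Graph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph diffusion model with the optimal permutation equivariant denoiser cannot copy its conditioning graph in one step (Laabid et al., 2025). We determine how many steps it needs. With absorbing noise and the usual linear schedule, the answer is $\Theta(n^2)$ for almost every graph on $n$ nodes. With the best schedule, even one tailored to the graph, it is $\Theta(\sqrt{n\log n})$. For grids and all regular graphs of bounded degree, every schedule of deletion noise needs $\Omega(n)$ steps, and $O(n\log n)$ suffice. Under uniform noise, in contrast, the optimal equivariant denoiser copies almost every graph in five steps.

## 1 Introduction

In many graph-to-graph tasks, most of the output is already present in the input. The reactants of a chemical reaction, for instance, share most of their bonds with its product. Copying a graph is therefore a basic test for a conditional graph generator.

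Laabid et al. (2025) showed that permutation equivariance obstructs this test. By their Theorem 1, the optimal equivariant denoiser at the highest noise level outputs only the label frequencies of the input graph, so one step is not enough. They observe that further steps break the symmetry gradually, and they find this process slow in experiments. Their analysis of lower noise levels is restricted to graphs without edges, and it gives no lower bound on the step count beyond $T\ge2$.

How many steps does it take to break the symmetry? We answer this question up to constant factors for almost every graph. For the sampler of Laabid et al., the bound $T\ge 2$ becomes $T\ge cn^2$, and this order is optimal. The lower bounds hold for the exact optimal denoiser, so a larger network or more data would not remove them.

| Graphs | Noise | Schedule | Steps needed to copy | |
|---|---|---|---|---|
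| Almost all | Deletion or masking | Linear | $\Theta(n^2)$ | Theorem 2(i) |
| Almost all | Deletion or masking | Best | $\Theta(\sqrt{n\log n})$ | Theorem 2(ii) |
| Bounded maximum degree, attained by $\Omega(n)$ nodes | Deletion | Linear or best | $\Omega(n)$ and $O(n\log n)$ | Theorem 3 |
| Almost all | Uniform | Linear | At most $5$ | Theorem 4 |

*Table 1: Summary of the results. Each row uses the optimal equivariant denoiser of Theorem 1.*

## 2 Preliminaries

### 2.1 Graph Copying

The *entries* of a graph on $n$ nodes are its nodes and its $m=\binom n2$ pairs of nodes. Each entry has a label from a finite alphabet that contains the empty label $\perp$. A *plain* graph is a simple graph without node labels. Its entries are the $m$ pairs, each labelled "edge" or $\perp$. *Almost every* plain graph means a fraction $1-o(1)$ of the $2^m$ plain graphs.

A *copy* of $Y$ is a graph $\pi Y$ with $\pi\in S_n$. In the *identity data* of Laabid et al., the target $X_0$ is a copy of the condition $Y$, with an arbitrary node mapping.

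### 2.2 Discrete Diffusion Models for Copying

A *schedule* is a sequence $1=\alpha_0>\alpha_1>\dots>\alpha_T=0$. The forward process acts independently on the entries. By time $t$ it has left an entry untouched with probability $\alpha_t$, and has otherwise replaced its label by

- the label $\perp$ (**deletion**),
- a separate mask symbol (**masking**), or
- a uniformly random label (**uniform noise**).

Deletion and masking are the two *absorbing* noises. Laabid et al. use deletion with the *linear* schedule $\alpha_t=1-t/T$, and consider the other two noises in their appendices.

A denoiser $D(X_t,Y)$, which also receives $t$, outputs a label distribution for each entry $f$. It is *equivariant* if $D(\pi X,Y)=\pi D(X,Y)$, and it is trained with the cross-entropy loss. The sampler starts from the terminal law of the forward process and draws all entries independently from

$$p(X_{t-1}^f\mid X_t,Y)=\sum_a q(X_{t-1}^f\mid X_t^f,X_0^f=a)\,D(X_t,Y)_{f,a}. \tag{1}$$

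Under absorbing noise, an entry that has left the absorbing state is never changed again.

We write $\operatorname{Succ}(Y)$ for the probability that the sampler, run with the optimal equivariant denoiser, outputs *some* copy of $Y$. The original node order need not be recovered.

### 2.3 Related Work

**Equivariance in graph diffusion.** Yan et al. (2023) observed that equivariant training spreads the target over an isomorphism class. Zhao et al. (2024) and Lawrence et al. (2025) study the inability of equivariant maps to break symmetry. Jamadandi and Keriven (2026) find empirically that a deletion model trained on one graph restores corrupted versions of that graph, yet does not produce it when started from noise. These works do not determine the number of steps needed to copy.

**Step counts for discrete diffusion.** Li and Cai (2025), Lavenant and Zanella (2025) and Chen et al. (2025) control the error of masked diffusion through conditional entropies. Our Theorem 3(ii) adapts their approach to deletion. Wen et al. (2026) prove lower bounds for deterministic unmasking rules under a forward KL budget, including a linear bound for permutations. As they note, such bounds do not automatically transfer to randomized rules, and (1) is randomized.

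The closest work is that of Chen and Wang (2026), who use narrow critical windows to separate masked from uniform diffusion. The same mechanism underlies our Theorem 2. Their targets are sets of independent random strings, and their lower bound uses an approximate oracle that hides the location of the window. Here the denoiser is exact, the location is known, and the strings are the highly dependent copies of one graph.

**Correlated random graphs.** Our second moment calculation draws on work on spanning subgraphs (Riordan, 2000) and graph correlation testing (Wu et al., 2023). In particular, expansions of a likelihood ratio over unlabelled graphs appear in Mao et al. (2024). We need the transition to within a bounded number of edges, and we must transfer it to a sampler that does not follow the true reverse process.

## 3 How Long Equivariance Fails and What Shortens It

### 3.1 The Optimal Equivariant Denoiser Averages over Copies

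An equivariant denoiser has the same loss on every copy of $Y$. It therefore behaves as if it had been trained on a uniformly random copy.

**Theorem 1 (The optimal equivariant denoiser at every noise level).** *Suppose that $q(\pi X_t\mid\pi X_0)=q(X_t\mid X_0)$ for all $\pi$. On the identity data, the equivariant minimizer of the cross-entropy loss is*

$$D(X_t,Y)_{f,a}=\frac{\sum_\pi q(X_t\mid \pi Y)\,\mathbf 1\{(\pi Y)^f=a\}}{\sum_\pi q(X_t\mid\pi Y)} \tag{2}$$

*wherever the denominator is positive.*

The proof, in App. A, is a standard symmetrization; see Daigavane et al. (2025) for rotations. At $t=T$ the weights are equal, and (2) gives the node and pair label frequencies found by Laabid et al. Under absorbing noise, (2) averages over the copies that agree with $X_t$, as they conjecture in their appendix. Our results hold whatever the denoiser does where the denominator vanishes.

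For absorbing noise, call $z=(f,a)$ a *token* if $a$ is not the absorbing state, and identify a state with its set $H$ of tokens. An entry is *free* if it carries no token. All copies of $Y$ have the same number $R$ of tokens. Put

$$N(H)=\#\{\pi:H\subseteq\pi Y\},\qquad D_H(z)=\frac{N(H\cup\{z\})}{N(H)},\qquad \gamma_t=\frac{\alpha_{t-1}-\alpha_t}{1-\alpha_t}.$$

In step $t$, independently across free entries, the sampler writes token $z$ with probability $\gamma_tD_H(z)$. We call $H$ *consistent* if $N(H)>0$. A run that becomes inconsistent has failed.

### 3.2 Almost Every Graph Needs Quadratically Many Steps

For a typical graph, each new token roughly halves $N(H)$. While $N(H)$ is large, the denoiser stays close to the label frequencies. This lasts for about $\log_2n!$ tokens. If the sampler then writes just a few more tokens from the same outdated prediction, no copy is left. It must therefore call the denoiser inside a window of $O(1)$ tokens.

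The linear schedule writes on the order of $n^2/T$ tokens per step, so it skips the window unless $T$ is of order $n^2$. A tailored schedule can aim at the window, but the token count there fluctuates by order $\sqrt{n\log n}$. Our main theorem makes this precise.

**Theorem 2 (The number of steps needed to copy).** *Consider deletion or masking. For every $\varepsilon>0$ there are constants $c,C>0$ such that almost every plain graph $Y$ has the following properties.*

*(i) With the linear schedule,*

$$\operatorname{Succ}(Y)\le\varepsilon\ \text{ for all }T\le cn^2,\qquad \operatorname{Succ}(Y)\ge1-\varepsilon\ \text{ for all }T\ge Cn^2.$$

*(ii) Every schedule with $T\le c\sqrt{n\ln n}$ has $\operatorname{Succ}(Y)\le\varepsilon$, even if it depends on $Y$. Some schedule with $T\le C\sqrt{n\ln n}$ has $\operatorname{Succ}(Y)\ge1-\varepsilon$.*

We locate the window in App. B and prove the theorem in App. C.

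### 3.3 No Schedule Gives Sublinear Step Counts on Grids

Sparse graphs have a different obstruction. A node that lacks one edge may have many candidate neighbours, and a single step may attach two of them. This risk persists over a constant range of noise levels, so a schedule cannot concentrate its steps on it.

**Theorem 3 (Graphs of bounded degree).** *Consider deletion noise and a graph $Y$ with node and edge labels.*

*(i) Suppose that $Y$ has maximum degree $\Delta\ge1$, attained by at least $\theta n$ nodes. For every schedule,*

$$\operatorname{Succ}(Y)\le Ce^{-cn/T},$$

*where $c,C>0$ depend only on $\Delta$, $\theta$ and the size of the edge alphabet.*

*(ii) Let $Z$ be the number of possible tokens. For every $Y$, the linear schedule gives*

$$\operatorname{Succ}(Y)\ge\exp\Big(-\frac RT\big(1+\ln(ZT)\big)\Big).$$

The proof is in App. D. For fixed alphabets, $\Delta$ and $\theta$, the graphs in (i) thus need $\Omega(n)$ steps, and $O(n\log n)$ suffice. They include square grids and all regular graphs of bounded positive degree.

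### 3.4 A Remedy: Noise That Allows Revision

The aligned denoisers of Laabid et al. copy in one step by receiving the node mapping. In principle, a bounded number of steps is also possible without alignment. Under uniform noise no state is inconsistent. Each step pulls the state towards the copies that the posterior favours, and fresh noise breaks ties among them.

**Theorem 4 (Five steps suffice under uniform noise).** *Fix any schedule with $T\ge5$, independent of $n$. Under uniform noise, almost every plain graph satisfies*

$$\operatorname{Succ}(Y)\ge1-O\big(n^{-1/2}\ln^{3/2}n\big).$$

The proof, in App. E, shows that a step contracts the expected total posterior variance by a factor $O(\sqrt{\ln n/n})$. With the linear schedule, changing only the noise therefore changes the step count from $\Theta(n^2)$ to at most five.

## 4 Conclusion

With absorbing noise and the linear schedule, the failure of the optimal equivariant denoiser lasts for a number of steps proportional to the number of edges, for almost every graph. For bounded-degree graphs such as grids, the same holds under deletion up to a logarithmic factor. This quantifies what alignment saves.

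Our results concern exact copying with the loss-optimal denoiser. Theorem 2 treats uniformly random graphs and leaves other edge densities open, and Theorem 3 leaves a logarithmic gap. Theorem 4 counts calls to (2), a sum over $n!$ permutations, and does not assert that this sum can be computed or learned efficiently.

## References

- A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.
- S. Chen, K. Cong and J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.
- S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- A. Daigavane et al. Matching the optimal denoiser in point cloud diffusion with (improved) rotational alignment. arXiv:2510.03335, 2025.
- P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.*, 1973.
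- P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.*, 1963.
- C. Godsil and K. Meagher. *Erdős–Ko–Rado Theorems: Algebraic Approaches*. Cambridge University Press, 2016.
- A. Jamadandi and N. Keriven. Your discrete graph diffusion model is secretly memorizing. arXiv:2610.13786, 2026.
- Yu. Kabanov, R. Liptser and A. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields*, 1986.
- N. Laabid, S. Rissanen, M. Heinonen, A. Solin and V. Garg. Equivariant denoisers cannot copy graphs: Align your graph diffusion models. *ICLR*, 2025. arXiv:2405.17656.
- H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint, 2025.
- H. Lawrence, V. Portilheiro, Y. Zhang and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. *ICLR*, 2025.
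- G. Li and C. Cai. A convergence theory for diffusion language models: An information-theoretic perspective. Preprint, 2025.
- C. Mao, Y. Wu, J. Xu and S. H. Yu. Testing network correlation efficiently via counting trees. *Ann. Statist.*, 2024.
- O. Riordan. Spanning subgraphs of random graphs. *Combin. Probab. Comput.*, 2000.
- C. Wen, W. Liang, J. Lu and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.
- E. M. Wright. Graphs on unlabelled nodes with a given number of edges. *Acta Math.* 126, 1971.
- Y. Wu, J. Xu and S. H. Yu. Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.*, 2023.
- Q. Yan et al. SwinGNN: Rethinking permutation invariance in diffusion models for graph generation. arXiv:2307.01646, 2023.
- L. Zhao, X. Ding and L. Akoglu. Pard: Permutation-invariant autoregressive diffusion for graph generation. arXiv:2402.03687, 2024.

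# Appendices

App. A identifies the optimal denoiser. Apps. B and C prove Theorem 2, App. D proves Theorem 3, and App. E proves Theorem 4. We write $(a)_i=a(a-1)\cdots(a-i+1)$ and use TV for total variation distance.

## A Proof that the Optimal Denoiser Averages over Copies

Fix $Y$ and $t$, and let

$$\mathcal L(D;X_0)=-\mathbb E_{X\sim q(\cdot\mid X_0)}\sum_f\ln D(X,Y)_{f,X_0^f}.$$

If $D$ is equivariant, substituting $\pi X$ for $X$ and $\pi f$ for $f$ gives $\mathcal L(D;\pi Y)=\mathcal L(D;Y)$. Whatever node mappings occur in the data, the loss therefore equals $\frac1{n!}\sum_\pi\mathcal L(D;\pi Y)$.

By Gibbs' inequality, this average is minimized over all denoisers by the posterior marginals (2), uniquely on states of positive probability. Formula (2), extended by uniform outputs elsewhere, is equivariant. Hence it is also the constrained minimizer. ∎

## B Proof that the Window Has Constant Width

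**Definitions.** Let $Y$ be a uniformly random plain graph with $M$ edges. Then $R=m$ for masking and $R=M$ for deletion. Call $M$ *typical* if $|M-m/2|\le n\ln n$, which holds with probability $1-o(1)$. All estimates below are uniform over typical $M$, and $k\le2n\ln n$ throughout.

Draw tokens $z_1,z_2,\dots$, each uniformly among the tokens on entries that are still free, and let $U_k=\{z_1,\dots,z_k\}$. If $U_k$ lies in a given copy, then $z_{k+1}$ does too with probability

$$\rho_k=\tfrac12\quad\text{(masking)},\qquad \rho_k=\frac{M-k}{m-k}=\tfrac12+o(1)\quad\text{(deletion)}.$$

For fixed $Y$, define

$$\Lambda_k=\frac1{\rho_0\cdots\rho_{k-1}},\qquad L_k=\frac{\Lambda_kN(U_k)}{n!},\qquad \chi_k=\mathbb E(L_k-1)^2.$$

The *planted* law is that of $k$ uniformly chosen tokens of a uniformly random copy. Its density with respect to the law of $U_k$ is $L_k$, and $(L_k)$ is a martingale with mean one. Finally, put

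$$k_*=\min\{k:\Lambda_k\ge n!\}=(1+o(1))\,n\log_2n,$$

and let $g_i$ be the number of unlabelled graphs with $n$ nodes and $i$ edges.

**Lemma 1 (Spectral expansion).** *We have $\chi_k=\sum_{i=1}^k\lambda_i(k)w_i(Y)$, where $w_i(Y)\ge0$ does not depend on $k$ and*

$$\lambda_i(k)=\frac{(k)_i}{(m)_i}\quad\text{(masking)},\qquad\lambda_i(k)=\frac{(k)_i\,(m-M)_i}{(m-k)_i\,(M)_i}\quad\text{(deletion)}.$$

*Moreover, $\mathbb E_Yw_i\le g_i$ and $\sum_{i\le k}\lambda_i(k)\binom mi\le(1+o(1))\Lambda_k$. For deletion, $\mathbb E_Y$ is conditional on $M$. The sequence $\chi_k$ is nondecreasing and convex.*

*Proof.* **Masking.** Code the labels as $\pm1$. Then

$$L_k=\mathbb E_\pi\prod_{(f,a)\in U_k}\big(1+a(\pi Y)^f\big).$$

For a set $S$ of pairs, let $c_S=\mathbb E_\pi\prod_{f\in S}(\pi Y)^f$. Parseval's identity gives the expansion with $w_i=\sum_{|S|=i}c_S^2$. Since $\mathbb E_Yc_S^2$ is the reciprocal of the size of the orbit of $S$, we get $\mathbb E_Yw_i=g_i$. Also $\sum_i\lambda_i(k)\binom mi=2^k=\Lambda_k$.

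**Deletion.** We use the following facts about the Johnson scheme (Delsarte, 1973; Godsil and Meagher, 2016, Ch. 6). The functions on $M$-subsets of an $m$-set split into orthogonal $S_m$-modules $V_i$, $0\le i\le\min(M,m-M)$. The sum $V_0\oplus\dots\oplus V_i$ is isomorphic to the module of functions on $i$-subsets. Let $W$ be the inclusion matrix of $k$-subsets against $M$-subsets, with $k\le\min(M,m-M)$. Then $W^\top W$ acts on $V_i$ as $\binom{M-i}{k-i}\binom{m-k-i}{M-k}$ for $i\le k$, and as zero for $i>k$.

Take inner products with respect to uniform probability measures, and let $A$ average a function over the $M$-sets containing a given $k$-set. Dividing the eigenvalues above by the one for $i=0$ shows that $A^*A$ acts on $V_i$ as $\lambda_i(k)$.

Let $P_i$ be the projection onto $V_i$, and let $\Pi$ be averaging over $S_n$. These projections commute. Put $u_Y=\binom mM\mathbf 1_{\{Y\}}$. Then $L_k=(A\Pi u_Y)(U_k)$, which gives the expansion with $w_i=\|P_i\Pi u_Y\|^2$. Averaging over $Y$ gives

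$$\mathbb E_Yw_i=\operatorname{tr}(P_i\Pi)=g_i-g_{i-1}\le g_i.$$

Similarly, $\sum_i\lambda_i(k)\dim V_i=\operatorname{tr}(A^*A)=\|Au_Y\|^2=\Lambda_k$. For $i\le k$ we have $\dim V_i=\binom mi-\binom m{i-1}=(1-o(1))\binom mi$.

In both cases, $\lambda_i(k)$ is a product of nonnegative, nondecreasing, convex sequences in $k$. This proves the last claim. ∎

**Lemma 2 (Second moment).** *If $k=(1+o(1))n\log_2n$, then $\mathbb E_Y\chi_k\le(1+o(1))\Lambda_k/n!+o(1)$.*

*Proof.* We bound $\sum_{i=1}^k\lambda_i(k)g_i$ in three ranges. The AM–GM inequality gives

$$\lambda_i(k)\le\Big((1+o(1))\frac{k-(i-1)/2}m\Big)^i. \tag{3}$$

**Range $i\le n/\ln^2n$.** A graph with $i$ edges has at most $2i$ non-isolated nodes, so $g_i\le\binom{2i^2}i\le(2ei)^i$. The $i$-th term is at most $(C/\ln n)^i$, and these terms sum to $o(1)$.

**Range $n/\ln^2n<i\le0.51\,n\ln n$.** By Burnside's lemma, $g_i$ is the average over $\pi$ of the number of $i$-edge graphs fixed by $\pi$. A permutation with $j$ fixed nodes fixes at most $(j^2+n)/2$ pairs. For $0<x\le x_0:=100\ln n/n$, the number of such graphs is therefore at most

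$$x^{-i}\prod_{\text{cycles }\sigma\text{ of }\pi\text{ on pairs}}(1+x^{|\sigma|})\le x^{-i}\exp\Big(\frac{xj^2}2+\frac{xn}2+x^2m\Big)=x^{-i}e^{xj^2/2+o(i)}.$$

At most a fraction $1/j!$ of the permutations have exactly $j$ fixed nodes. If $x_0j^2/2\le i$, take $x=x_0$. The contribution of this $j$ is at most $((e+o(1))/x_0)^i$.

Otherwise take $x=2i/j^2$. In this case $j^2>n^2/(50\ln^3n)$, so $\ln j!=(1-o(1))j\ln n$. Maximizing over real $j$, the contribution is at most

$$e^{o(i)}\Big(\frac{ej^2}{2i}\Big)^ie^{-(1-o(1))j\ln n}\le\Big((1+o(1))\frac{2i}{e\ln^2n}\Big)^i.$$

Summing over $j$ costs a factor $n+1=e^{o(i)}$. Write $i=un\ln n$ and $\kappa=1/\ln2$. Since $u\le0.51$, (3) gives

$$(\lambda_i(k)g_i)^{1/i}\le(1+o(1))\max\Big\{\frac{2\kappa e}{100},\ \frac{2u(2\kappa-u)}e\Big\}\le0.9$$

for large $n$. These terms also sum to $o(1)$.

**Range $0.51\,n\ln n<i\le k$.** Wright (1971) proved that $g_i=(1+o(1))\binom mi/n!$ whenever $\min(i,m-i)/n-\frac12\ln n\to\infty$. This holds along every sequence in our range, and hence uniformly. By Lemma 1, the range contributes at most $(1+o(1))\Lambda_k/n!$. ∎

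**Lemma 3 (The window).** *Fix an integer $K\ge1$ and put $k_\pm=k_*\pm K$. For almost every $Y$:*

1. *$\chi_{k_-}\le3\cdot2^{-K}$;*
2. *$U_{k_+}$ is consistent with probability at most $2^{1-K}$;*
3. *a planted set $H$ of $k_+$ tokens has $N(H)=1$ with probability at least $1-2^{1-K}$.*

*Proof.* Let $a_\pi$ be the number of tokens shared by $Y$ and $\pi Y$. Expanding $\mathbb EL_k^2$ over pairs of permutations gives

$$F_k:=1+\chi_k-\frac{\Lambda_k}{n!}=\frac{\Lambda_k}{n!}\sum_{\pi\ne\mathrm{id}}\frac{(a_\pi)_k}{(R)_k}\ge0.$$

The mean of $a_\pi$ over $S_n$ is $M^2/m$ for deletion and $(M^2+(m-M)^2)/m$ for masking. For typical $M$, its mean $\bar a$ over $\pi\neq\mathrm{id}$ is thus $(\frac12+o(1))R$. Both $(a)_k$ and $a-k$ are nondecreasing in the integer $a\ge0$, so Chebyshev's sum inequality gives

$$F_{k+1}\ge\frac{\bar a-k}{\rho_k(R-k)}F_k=(1-o(1))F_k.$$

For each fixed $J\ge1$ we have $F_{k_*-J}\ge1-2^{1-J}-o(1)$, because $\chi_{k_*-J}\ge0$. As $J$ is arbitrary, $F_{k_\pm}\ge1-o(1)$ for every $Y$ with typical $M$. Lemma 2 gives $\mathbb E_YF_{k_\pm}\le1+o(1)$. Hence $F_{k_\pm}\to1$ in probability.

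Claim 1 now follows from $\Lambda_{k_-}/n!\le(1+o(1))2^{1-K}$. Claim 2 follows from $\mathbb EN(U_{k_+})=n!/\Lambda_{k_+}\le(1+o(1))2^{-K}$. For claim 3, the planted expectation of the nonnegative integer $N(H)-1$ is $F_{k_+}n!/\Lambda_{k_+}$. ∎

## C Proof of the Step Counts for Almost Every Graph

Fix $K$ and a graph $Y$ that has typical $M$ and satisfies Lemma 3. Every estimate in this appendix is uniform over schedules.

### C.1 Two Comparison Processes

The *exact chain* picks a uniformly random copy and gives each of its $R$ tokens an independent uniform clock in $[0,1]$. Its state at time $t$ consists of the tokens with clock at most $\alpha_t$. This is the true reverse Markov chain. Let $\nu(\alpha)\sim\operatorname{Bin}(R,\alpha)$ count the clocks in $[0,\alpha]$.

The *blind sampler* replaces $D_H(z)$ by $\rho_{|H|}$, and we run it until it has $k_+$ tokens. In both the actual and the blind sampler, we carry out each step by scanning the free entries in a uniformly random order. The blind sampler then writes the sequence $z_1,z_2,\dots$ of App. B, and this sequence is independent of the numbers of tokens written in the steps.

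**Lemma 4 (Token counts).** *The laws of $(\min(|X_t|,k_+))_t$ under the blind sampler and the exact chain are within $o(1)$ in TV.*

*Proof.* For masking they coincide. For deletion, the increments from a state with $k$ tokens are $\operatorname{Bin}(m-k,\gamma_t\rho_k)$ and $\operatorname{Bin}(M-k,\gamma_t)$, which have the same mean. The law $\operatorname{Bin}(r,p)$ is within $p$ of $\operatorname{Poisson}(rp)$ in TV (Barbour and Hall, 1984). So the two increments are within $2\gamma_t$.

Put $\alpha^\dagger=2k_+/R=o(1)$. Shorten the step that crosses $\alpha^\dagger$ so that it ends there, which stochastically decreases both increments. The $\gamma_t$ up to this point sum to $o(1)$, so the counts can be coupled up to it with probability $1-o(1)$. Also $\nu(\alpha^\dagger)\ge k_+$ with probability $1-o(1)$. In that case both capped counts stay at $k_+$, with or without the shortening. ∎

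### C.2 The Sampler Is Blind until It Reaches the Window

The *record* of a run lists the scanned entries and their outcomes. It stops at the end of the first step that finishes with at least $k_-$ tokens, or at the moment the $k_+$-th token is written, whichever comes first. If neither happens, it covers the whole run.

**Lemma 5.** *The laws of the record under the actual and the blind sampler are within $\varepsilon_K:=C_0(K2^{-K})^{1/3}$ in TV, where $C_0$ is an absolute constant.*

*Proof.* We use a Hellinger process bound in the style of Kabanov et al. (1986). Let $P,Q$ be laws of a finite sequence of outcomes, and put

$$h_j=1-\sum_o\sqrt{P(o\mid\text{past})\,Q(o\mid\text{past})}$$

for the $j$-th outcome. For $0<\eta<1$,

$$\operatorname{TV}(P,Q)\le P\Big(\sum_jh_j>\eta\Big)+\sqrt{2\eta}. \tag{4}$$

To see this, stop just before the running sum of the $h_j$ would exceed $\eta$. The product of the factors $\sqrt{Q(o_j\mid\text{past})/P(o_j\mid\text{past})}/(1-h_j)$ up to that point has $P$-mean one, and $\prod_j(1-h_j)\ge1-\eta$. The stopped laws therefore have Hellinger affinity at least $1-\eta$, so they are within $\sqrt{2\eta}$ in TV. Adding the $P$-probability of stopping early gives (4).

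Let $P$ be the blind law and $Q$ the actual one. The choice of the next entry contributes nothing to $\sum_j h_j$. Consider a step with parameter $\gamma$ that starts from a consistent $H$ with $k<k_-$ tokens. Bounding $h_j$ by the chi-squared divergence and using $1-\gamma\rho_k\ge1/3$, the outcome at entry $f$ contributes at most

$$3\gamma\rho_k\sum_{z\text{ on }f}\big(D_H(z)/\rho_k-1\big)^2.$$

Let $v(H)$ be the average of $(D_H(z)/\rho_k-1)^2$ over all tokens on free entries. Under $P$, the indicators of writing are i.i.d. within the step and independent of the scan order. By Wald's identity, the conditional expected contribution of the step is at most $3v(H)\,\mathbb E[B\mid H]$, where $B$ is the number of tokens recorded in it.

When $L_k>0$ we have $L_{k+1}=L_kD_{U_k}(z_{k+1})/\rho_k$. Orthogonality of martingale increments gives

$$\mathbb E\big[v(U_k);\,L_k\ge\tfrac12\big]\le4\,\mathbb E(L_{k+1}-L_k)^2=4(\chi_{k+1}-\chi_k).$$

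The tokens are independent of the counts. So the steps that start with $L_k\ge\frac12$ contribute in expectation at most

$$12\,\mathbb E\sum_{\text{steps}}(\chi_{k+1}-\chi_k)B\le12(2K+1)\chi_{k_-},$$

where $k$ is the count at the start of the step. Indeed, by convexity, token number $j\le k_-$ is charged at most $\chi_j-\chi_{j-1}$. Each of the at most $2K$ later tokens is charged at most $\chi_{k_-}$.

By Kolmogorov's inequality, $P(\min_{k\le k_-}L_k<\frac12)\le4\chi_{k_-}$. Markov's inequality and (4) now give

$$\operatorname{TV}(P,Q)\le4\chi_{k_-}+36K\chi_{k_-}/\eta+\sqrt{2\eta}.$$

Apply Lemma 3 and take $\eta=(K2^{-K})^{2/3}$. ∎

### C.3 The Lower Bounds in Theorem 2

Let $p_{\rm hit}$ be the probability that $k_-\le\nu(\alpha_t)<k_+$ for some $t$. By Lemma 4, the blind record contains $k_+$ tokens with probability at least $1-p_{\rm hit}-o(1)$. These tokens form $U_{k_+}$, which is consistent with probability at most $2^{1-K}$. An inconsistent record implies failure, so Lemma 5 yields

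$$\operatorname{Succ}(Y)\le p_{\rm hit}+2^{1-K}+\varepsilon_K+o(1). \tag{5}$$

For $k_-\le k<k_+$, the function $\alpha\mapsto\Pr(\operatorname{Bin}(R,\alpha)=k)$ is unimodal and has integral $1/(R+1)$. By Stirling's formula, its maximum is $O(k_*^{-1/2})$. A union bound over $k$ and $t$ gives

$$p_{\rm hit}=O\Big(\frac{KT}{\sqrt{k_*}}\Big)\ \text{ for every schedule},\qquad p_{\rm hit}\le\frac{2KT}R+o(1)\ \text{ for the linear schedule}.$$

Choose $K$ with $2^{1-K}+\varepsilon_K\le\varepsilon/2$. Since $R\ge n^2/5$ and $k_*\ge n\ln n$ for large $n$, (5) gives both lower bounds once $c$ is small enough. ∎

### C.4 The Upper Bounds in Theorem 2

Fix $a>1$ and $0<\beta\le\frac12$, and let

$$I=\Big(\frac{k_*-a\sqrt{k_*}}R,\ \frac{k_*+a\sqrt{k_*}}R\Big).$$

Suppose that every step whose interval $[\alpha_t,\alpha_{t-1}]$ meets $I$ has length at most $\beta/R$. This holds for the linear schedule when $T\ge R/\beta$. It also holds for a schedule with at most $2a\sqrt{k_*}/\beta+3$ steps that jumps to $I$, crosses it in short steps, and then jumps to $1$. It suffices to show that such schedules succeed.

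**Reaching the window.** Order the clocks of the exact chain. Let $E$ be the event that those of ranks $k_-,\dots,k_+$ lie in $I$, and that those of ranks $k_-$ and $k_-+1$ differ by more than $\beta/R$. A spacing has the $\operatorname{Beta}(1,R)$ law, so Chebyshev's inequality gives

$$\Pr(E^c)\le2/a^2+\beta+o(1).$$

Let $\tau$ be the first time, in sampling order, at which the state has at least $k_-$ tokens. On $E$, the exact chain has exactly $k_-$ tokens at $\tau$. Given the counts, such a state has the planted law, which is within $\sqrt{\chi_{k_-}}$ of the law of $U_{k_-}$. By Lemmas 4 and 5, the sampler and the exact chain can be coupled to have the same $(\tau,X_\tau)$, except with probability

$$\varepsilon_K+\sqrt{\chi_{k_-}}+\Pr(E^c)+o(1).$$

**Crossing the window.** Consider a step that starts in $I$ from a common state $H$. Both processes write each new token $z$ with probability $\gamma_tD_H(z)$. In both, the number $B$ of new tokens has mean $b=\gamma_t(R-|H|)\le2\beta$ and satisfies $\mathbb E[B;B\ge2]\le\mathbb E[B(B-1)]\le b^2$.

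The two transition laws thus share mass at least $1-b$ on writing nothing, and at least $b-2b^2$ on writing a single token. They can be coupled to differ with probability at most $2b^2$. The exact chain writes something with probability at least $1-e^{-b}\ge b/2$, so $2b^2$ is at most $8\beta$ times that probability.

After $\tau$, the exact chain makes at most $2K$ nonempty steps from states with fewer than $k_+$ tokens. Hence the coupling breaks in a step that starts in $I$ from such a state with total probability at most $16K\beta$. On $E$, every step from $\tau$ until the count reaches $k_+$ starts in $I$.

**After the window.** The first $k_+$ tokens of the exact chain have the planted law. By Lemma 3, they determine the copy except with probability $2^{1-K}$. From then on $D_H$ is the indicator of this copy, and the last step, which has $\gamma_1=1$, completes it. Altogether,

$$1-\operatorname{Succ}(Y)\le\varepsilon_K+\sqrt{3\cdot2^{-K}}+2^{1-K}+4/a^2+(16K+2)\beta+o(1).$$

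Choose $K$ and $a$ large, and then $\beta$ small. This completes the proof of Theorem 2. ∎

## D Proof of the Bounds for Graphs of Bounded Degree

### D.1 The Lower Bound on the Step Count

Constants here depend only on $\Delta$, $\theta$ and the size of the edge alphabet. By increasing $C$, we may assume that $n$ is large.

**Definitions.** By the pigeonhole principle, there are a constant $\theta'>0$ and labels $a_1,\dots,a_\Delta$ such that at least $\theta'n$ nodes of $Y$ have exactly this multiset of incident edge labels. Call these nodes *hubs*, and put

$$\eta=\frac{\theta'}{2(\Delta+1)}\le\frac14,\qquad c_0=\frac{\theta'}{2\Delta^\Delta}.$$

A node is *blank* in $H$ if no token touches it. For $0\le j<\Delta$, a *$j$-star* consists of a centre and $j$ leaves joined to it by edges labelled $a_1,\dots,a_j$, with no other token touching these nodes.

**Lemma 6.** *Let $H$ be consistent, with at most $\eta n$ non-blank nodes. If $v$ is the centre of a $j$-star and $w\ne v$ is blank, then $D_H(vw,a_{j+1})\ge c_0/n$.*

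*Proof.* The posterior is given by a uniformly random bijection from the nodes of $H$ to those of $Y$ that maps tokens to tokens. Condition on the images of the non-blank nodes outside the star. Each admissible placement of the star has the same number of extensions. So the placement is uniform among at most $n\Delta^j$ possibilities.

At least $\theta'n-(\Delta+1)\eta n=\theta'n/2$ hubs have a closed neighbourhood disjoint from the conditioned images, and each admits a placement. Thus $v$ is mapped to such a hub with probability at least $c_0$. That hub has an $a_{j+1}$-neighbour that is not used by the star, and this neighbour is the image of a blank node. The blank nodes other than $v$ are exchangeable, which gives the claim. ∎

**Proof of Theorem 3(i).** Expose the entries of each step one at a time, and stop the run when a step ends in an inconsistent state. The *intensity* of an adapted sequence of events is the sum of their conditional probabilities. For every $\mu>0$, each of the following has probability at most $e^{-\mu/8}$:

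- the intensity is at most $\mu$, but at least $2\mu$ events occur;
- the intensity is at least $\mu$, but at most $\mu/2$ events occur.

These are the usual Chernoff bounds, obtained from the supermartingale $\exp(s\cdot\text{count}-(e^s-1)\cdot\text{intensity})$. Below, a statement holds *typically* if the probability that it fails while the run is still consistent is $O(e^{-cn})$.

Put $\ell_t=\alpha_{t-1}-\alpha_t$ and $\ell=\eta/(32\Delta(\Delta+1))$. When $\alpha_t\le2\Delta\ell$, we have $\ell_t\le\gamma_t\le2\ell_t$. In every copy, at most $\Delta+1$ tokens touch a given node. So the tokens touching that node have intensity at most $(\Delta+1)\gamma_t$ in step $t$.

In particular, all tokens in the steps ending by $\alpha=2\Delta\ell$ have total intensity at most $\eta n/8$. Typically, at most $\eta n$ nodes are non-blank throughout these steps.

**A long step.** Suppose that some step with $\alpha_t\le2\Delta\ell$ has $\ell_t>\ell$. At its start there are typically two disjoint sets of at least $n/3$ blank nodes. By Lemma 6 with $j=0$, each pair between them independently receives an edge with probability at least $\ell c_0/n$. Each node of the first set therefore independently receives at least $\Delta+1$ such edges with probability bounded away from zero. Hence $\operatorname{Succ}(Y)=O(e^{-cn})$.

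**Growing stars.** Otherwise, divide the initial steps into consecutive phases $j=0,\dots,\Delta-1$, each of total length between $\ell$ and $2\ell$. We show by induction that, typically, phase $j$ starts with $s_j=\Omega(n)$ disjoint $j$-stars. We take $s_0=\lfloor n/4\rfloor$.

Mark $s_j$ such stars at the start of the phase. Call a marked star *intact* until a new token touches it. The unmarked blank nodes form the *pool*, which typically has at least $n/3$ nodes throughout. Tokens touching marked stars have intensity at most

$$4\ell\Delta(\Delta+1)s_j\le s_j/8$$

during the phase, and each touches at most two stars. Typically, at least $s_j/2$ stars stay intact throughout.

For $j<\Delta-1$, an *upgrade* is an $a_{j+1}$-edge from a currently intact centre to a node currently in the pool. It creates a $(j+1)$-star. By Lemma 6, upgrades typically have intensity at least

$$\ell\cdot\frac{c_0}n\cdot\frac{s_j}2\cdot\frac n3=\frac{\ell c_0s_j}6.$$

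So typically at least $u=\lfloor\ell c_0s_j/12\rfloor$ upgrades occur. Keep the first $u$ resulting stars, which are disjoint. Later tokens touching them have intensity at most $u/8$ in this phase. Typically at least $s_{j+1}=\lfloor u/2\rfloor$ of them survive, which completes the induction.

**Exceeding the degree.** Consider a step of the last phase that starts from a consistent state with at most $\eta n$ non-blank nodes and at least $s_{\Delta-1}/2$ intact stars. By Lemma 6, each intact centre independently receives at least two edges to the pool with probability at least

$$\Pr\big(\operatorname{Bin}(\lceil n/3\rceil,\ell_tc_0/n)\ge2\big)\ge c'\ell_t^2.$$

Its degree then exceeds $\Delta$. The probability that all steps of the phase start from such states and avoid this event is at most $\exp(-c''n\sum_t\ell_t^2)$, where the sum runs over the phase. By Cauchy–Schwarz, $\sum_t\ell_t^2\ge\ell^2/T$. Adding the exceptional probabilities $O(e^{-cn})$ proves the claim. ∎

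### D.2 The Upper Bound on the Step Count

**Proof of Theorem 3(ii).** Let $P$ and $Q$ be the path laws of the exact chain and the sampler. Every path in the support of $P$ ends in a copy, so Jensen's inequality gives $\operatorname{Succ}(Y)\ge e^{-\mathrm{KL}(P\|Q)}$.

List the tokens of the exact chain as $y_1,\dots,y_R$ in clock order, and let $H_k=\{y_1,\dots,y_k\}$. This sequence is exchangeable and independent of the counts. The conditional entropies $\mathsf h_k=\operatorname{Ent}(y_{k+1}\mid y_1,\dots,y_k)$ are therefore nonincreasing, and they lie in $[0,\ln Z]$. For $j>k$, the conditional law of $y_j$ is $D_{H_k}(\cdot)/(R-k)$ on the tokens outside $H_k$. Thus

$$\mathbb E[-\ln D_{H_k}(y_j)]=\mathsf h_k-\ln(R-k). \tag{6}$$

Consider a step with parameter $\gamma$ from $H_k$ to $H_{k+B}$. For each free entry $f$, put $d_f=\sum_{z\text{ on }f}D_{H_k}(z)$, so that $\sum_fd_f=R-k$. The log-likelihood ratio of the step is

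$$\sum_{j=k+1}^{k+B}\ln\frac{D_{H_{j-1}}(y_j)}{D_{H_k}(y_j)}+\Big[(R-k-B)\ln(1-\gamma)-\sum_{f\text{ still free}}\ln(1-\gamma d_f)\Big],$$

with the convention $0\ln0=0$.

By (6), given the counts, the first sum has expectation at most $\sum_j(\mathsf h_k-\mathsf h_{j-1})$. Over all steps, the difference $\mathsf h_{i-1}-\mathsf h_i$ is counted once for each token that follows $y_i$ in the same step. The clocks of ranks $i+r$ and $i$ have a difference distributed as the clock of rank $r$. So the expected number of such tokens is at most $\mathbb E\nu(1/T)=R/T$. The first sums contribute at most $(R/T)\ln Z$.

Let $\varphi(x)=-(1-x)\ln(1-x)$, which satisfies $x-x^2\le\varphi(x)\le x$ on $[0,1]$. The bracket has conditional expectation

$$\sum_f\big(\varphi(\gamma d_f)-d_f\varphi(\gamma)\big)\le\gamma^2(R-k).$$

In step $t$ we have $\gamma=1/t$ and $\mathbb E(R-k)=Rt/T$. The brackets therefore contribute at most $(R/T)(1+\ln T)$. ∎

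## E Proof that Five Steps Suffice under Uniform Noise

Code plain graphs as vectors in $\{\pm1\}^m$. Let $d$ be Hamming distance, and put $\eta=400\ln n/n$. We first need a quantitative form of the asymmetry of random graphs (Erdős and Rényi, 1963).

**Lemma 7.** *For almost every $Y$, distinct copies have distance at least $n/10$, and every copy $x^*$ satisfies*

$$\sum_{\text{copies }x\ne x^*}e^{-\eta d(x,x^*)}\le n^{-10}. \tag{7}$$

*Proof.* A permutation $\pi$ that moves $j\ge2$ nodes moves at least $j(n-2)/2$ pairs. Its cycles on pairs therefore contain at least $j(n-2)/6$ disjoint sets $\{f,\pi f\}$. On each of these, $Y$ takes two different values independently with probability $\frac12$. So $d(Y,\pi Y)\ge jn/20$ except with probability $e^{-cjn}$.

At most $n^j$ permutations move $j$ nodes, so this bound holds for all $\pi$ with probability $1-o(1)$. The sum in (7) is then at most $\sum_{j\ge2}n^jn^{-20j}$. ∎

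**Proof of Theorem 4.** Fix such a $Y$. Constants may depend on the schedule. Given $X_t=z$ with $t\ge1$, the posterior on copies is

$$\mu(x)\propto e^{J_t\langle x,z\rangle},\qquad J_t=\operatorname{artanh}\alpha_t.$$

Let $a$ be its mean, and let

$$V=\sum_f(1-a_f^2)=2\,\mathbb E_{x,x'\sim\mu}d(x,x')$$

be its total variance.

Consider a step with $t\ge2$, and denote the new state, posterior, mean and variance by $z',\mu',a',V'$. By (1), the coordinates of $z'$ are independent given $z$, with

$$\mathbb Ez'=\omega a+\zeta z,\qquad \omega\pm\zeta=\tanh\big(J_{t-1}\pm\operatorname{artanh}(\alpha_t/\alpha_{t-1})\big).$$

Here $\omega>0$, $\zeta\ge0$ and $\omega+\zeta<1$. Also $\zeta=0$ when $t=T$.

**Choosing a centre.** There is a copy $x^*$ such that

$$\mathbb E_\mu d(x,x^*)\le V\qquad\text{and}\qquad\mu(x)\le\mu(x^*)e^{\eta d(x,x^*)}\ \text{ for all copies }x.$$

Indeed, draw $x^*$ from $\mu$. The first condition holds with probability at least $\frac12$ by Markov's inequality. By (7), the second fails with probability at most $\sum_{x^*}\sum_{x\ne x^*}\mu(x)e^{-\eta d(x,x^*)}\le n^{-10}$.

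Write $d=d(x,x^*)$. The first condition gives $\|a-x^*\|_1\le2V$. Hence, for all copies $x$,

$$\langle a,x-x^*\rangle\le-2d+4V,\qquad\zeta\langle z,x-x^*\rangle\le C\eta d.$$

**The posterior stays near the centre.** Put $\xi=z'-\mathbb Ez'$ and $\sigma=\sqrt{8\eta}$. For $x\neq x^*$, Hoeffding's inequality gives $\Pr(\langle\xi,x-x^*\rangle>\sigma d)\le e^{-\eta d}$. By (7), with probability at least $1-n^{-10}$,

$$\langle\xi,x-x^*\rangle\le\sigma d\quad\text{for all copies }x. \tag{8}$$

On this event, for large $n$, every $x\ne x^*$ with $d\ge4V$ has $\langle z',x-x^*\rangle\le-\omega d/2$, and hence $\mu'(x)\le e^{-\eta d}$. Another use of (7) gives

$$\mu'\big(x\ne x^*,\ d(x,x^*)\ge4V\big)\le n^{-10}. \tag{9}$$

**The variance contracts.** Since $\mathbb E\xi=0$ and $|\langle\xi,x-x^*\rangle|\le4m$, (8) and (9) imply

$$\mathbb E\langle\xi,a'\rangle=\mathbb E\langle\xi,a'-x^*\rangle\le4\sigma V+O(n^{-8}).$$

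For a lower bound we use the one-coordinate computation familiar from the cavity method. Condition on all coordinates of $z'$ other than $f$. Then $a'_f=\tanh(h+Jz'_f)$, where $J=J_{t-1}$ and $h\in[-\infty,\infty]$ is fixed. Under this conditioning,

$$\mathbb E[\xi_fa'_f]=\operatorname{Var}(z'_f)\,\frac{\tanh(h+J)-\tanh(h-J)}2\ge c\,\mathbb E\big[1-(a'_f)^2\big].$$

The inequality holds because $\operatorname{Var}(z_f')\ge1-(\omega+\zeta)^2$ and the derivative $1-\tanh^2$ varies by a factor of at most $e^{4J}$ on $[h-J,h+J]$. For infinite $h$, both sides vanish. Summing over $f$ gives

$$\mathbb E[V'\mid z]\le C\sigma V+O(n^{-8}).$$

**The last two steps.** Initially $V\le m$. Since $T\ge5$, at least three contracting steps precede $X_2$. At $X_2$ we therefore have

$$\mathbb EV=O(\sigma^3m)=O(n^{1/2}\ln^{3/2}n).$$

By Markov's inequality, $V\le n/40$ except with probability $O(n^{-1/2}\ln^{3/2}n)$. In that case every copy other than the centre $x^*$ has $d\ge n/10\ge4V$. By (9), with probability at least $1-n^{-10}$, the posterior at $X_1$ gives $x^*$ mass at least $1-n^{-10}$. The last step draws each entry from its posterior marginal, so it outputs $x^*$ except with probability at most $mn^{-10}$. ∎
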